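# Mixed Motif Correlation Clustering Below the Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed motif correlation clustering asks for a partition of a network that misplaces as few edges and higher order motifs as possible. Li, Dau, Puleo and Milenkovic introduced the problem and gave a $9$-approximation for edges and triangles. We give a deterministic $(7/4+\varepsilon)$-approximation for that problem, valid for all relevance factors. When the motif sizes lie in $\{3,\dots,k\}$, we obtain the ratio $2-1/(500k)$. For an unrestricted mixture of bounded sizes, we obtain $16/7+\varepsilon$. The earlier ratios grow at least linearly in $k$. We also show that the underlying relaxation has integrality gap $2-\Theta(1/k)$ for motifs of size $k\ge3$, and that achieving one constant below $2$ for all $k$ is Unique-Games-hard.

## 1 Introduction

Correlation clustering [2] partitions a set of objects according to pairwise judgments of similarity, without prescribing the number of clusters. In many networks, small subgraphs such as triangles reveal community structure that edges alone do not. Li, Dau, Puleo and Milenkovic [1] therefore proposed *mixed motif correlation clustering* (MMCC), in which tuples of several sizes carry probability weights. Their Theorem 1 gives a $9$-approximation for pairs and triples of equal relevance.

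For a single motif size $k$, Gleich, Veldt and Wirth [3] obtained the ratio $4(k-1)$. Li, Puleo and Milenkovic [4] lowered it to $2k$, and proved the ratio $k^2$ for mixtures whose largest size is $k$. Without the probability constraint, Fukunaga [5] gave an $O(k\log n)$-approximation. The best of these guarantees is $6$ even when only triples are weighted.

We reduce the ratio for edges and triangles to $7/4+\varepsilon$, and we go strictly below $2$ for every motif size $k\ge3$. The algorithms round a linear program (LP) with one variable per cluster. No step of the analysis requires a computer. The running times are polynomial for fixed $k$ and $\varepsilon$, but the exponents are large, and we report no experiments.

Section 2 describes the tools that we borrow from classical correlation clustering. Section 3 presents the relaxation, the rounding procedure and the main theorem. Section 4 treats larger motifs and lower bounds. The longer proofs are in the Appendix.

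## 2 Correlation Clustering and the Cluster LP

The *cluster LP* of Cao et al. [9] optimizes over *fractional partitions* of the vertex set $V$. These are weights $z_S\ge0$ on the nonempty sets $S\subseteq V$ with $\sum_{S\ni v}z_S=1$ for every $v$.

Two roundings are standard for pairs. The first, derived from Kleinberg and Tardos [10], repeatedly removes a set drawn in proportion to $z_S$. The second follows the pivot method of [6]. It draws a set containing a pivot vertex and modifies that set according to distances from the pivot. The two are combined in [8, 9] by assigning budgets to pairs.

García-Soriano and Schohn [11] solve the cluster LP by approximate dual separation, distinguishing clusters of small, intermediate and large cost. Our LP solver extends their scheme to tuples of mixed sizes. Azizeddin and Kipouridis [12] show that the integrality gap for pairs is exactly $4/3$. We use their idea of interrupting the first rounding and finishing with the second. Choosing pivots deterministically goes back to [7].

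These analyses do not carry over to motifs, since the first rounding can lose a factor $k$ on a $k$-tuple. The new ingredients here are pivot thresholds and budgets that serve several sizes at once, together with inequalities on $(k+1)$-vertex sets that certify them.

## 3 Motif Correlation Clustering with Edges and Triangles

### 3.1 Problem Formulation

Fix $k$ and a set of motif sizes contained in $\{2,\dots,k\}$. A *tuple* is a subset $K\subseteq V$ of one of these sizes. It has a rational weight $w_K\in[0,1]$ and a rational relevance factor $\lambda_K=\lambda_{|K|}>0$. A partition pays $\lambda_K(1-w_K)$ if $K$ lies inside a cluster, and $\lambda_Kw_K$ otherwise. MMCC asks for a partition of least total cost, denoted $\mathrm{OPT}$.

For a fractional partition $z$ and a nonempty set $K$, put
$$y_K=\sum_{S\supseteq K}z_S,\qquad x_K=1-y_K,\qquad u_K=\sum_{S\cap K\neq\emptyset}z_S .$$
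Then $1\le u_K\le y_K+|K|x_K$. If $v\in K$ and $S\ni v$ is drawn with probability $z_S$, then $y_K=\Pr[K\subseteq S]$. Hence
$$x_K\le x_{K\cup K'}\le x_K+x_{K'}\quad\text{whenever }K\cap K'\ne\emptyset. \tag{1}$$
The relaxation minimizes
$$\mathrm{LP}(z)=\sum_K\lambda_K\big(w_Kx_K+(1-w_K)y_K\big).$$
Let $Q$ be a common denominator of all the numbers $\lambda_K$ and $\lambda_Kw_K$.

**Lemma 1.** *For fixed $k$ and $0<\varepsilon<1/3$, one can compute in deterministic polynomial time a fractional partition $z$ of polynomial support with $\mathrm{LP}(z)\le(1+\varepsilon)\mathrm{OPT}+\varepsilon/Q$.*

The proof is in Appendix 5.4. Every partition has a cost that is a multiple of $1/Q$. A rounding of cost at most $\alpha\,\mathrm{LP}(z)$, with $\alpha\le3$, is therefore an $\alpha(1+2\varepsilon)$-approximation, also when $\mathrm{OPT}=0$.

### 3.2 The Rounding Procedure

A *budget* $(B,N)$ assigns two numbers $B_K,N_K\ge0$ to each tuple. For $W\subseteq V$, set
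$$\Phi(W)=\sum_{K\subseteq W}\lambda_K\big(w_KB_K+(1-w_K)N_K\big).$$
The budget is *achievable* if we can partition any $W$ in deterministic polynomial time so that the tuples inside $W$ cost at most $\Phi(W)$. Increasing an achievable budget keeps it achievable. A convex combination of achievable budgets is achievable, since we may return the best of the partitions.

The *excess* of $T\subseteq W$ is the cost minus the budget of the tuples $K\subseteq W$ that meet $T$, when $T$ is made a cluster.

Given thresholds $0\le r\le R$, a pivot $p$ and a set $S\ni p$, define
$$T(p,S)=\{p\}\cup\{v:x_{pv}<r\}\cup\{v\in S:x_{pv}<R\}.$$
Draw $S\ni p$ with probability $z_S$. Let $h$ be the probability that $T(p,S)$ meets $K$, and let $\kappa$ be the probability that it contains $K$. Put
$$\mu=h(1-B_K)-\kappa,\qquad \nu=\kappa-hN_K,\qquad \ell(p,K)=\max(\mu,\nu).$$
The budget is *$(r,R)$-balanced at size $m$* if the following two conditions hold.

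* (a) $\ell(p,K)\le0$ whenever $p\in K$ and $|K|=m$.
* (b) $\sum_{p\in U}\ell(p,U\setminus\{p\})\le0$ whenever $|U|=m+1$.

**Lemma 2.** *A budget that is $(r,R)$-balanced at every motif size is achievable.*

*Proof.* Sum the expected excess of $T(p,S)\cap W$ over $p\in W$. The result is
$$\sum_{p\in W}\sum_{K\subseteq W}\lambda_K\big(w_K\mu+(1-w_K)\nu\big).$$
Group the terms with $p\notin K$ by $U=K\cup\{p\}$. Conditions (a) and (b) show that the sum is nonpositive. So one of polynomially many nonempty candidates has nonpositive excess. Output it and recurse. ∎

The next lemma is a variant of the interruption rule of [12].

**Lemma 3.** *If $(B,N)$ is achievable and $\Lambda>0$ is rational, then the following budget is achievable:*
$$B'_K=\frac{u_K-y_K+\Lambda B_K}{u_K+\Lambda},\qquad N'_K=\frac{y_K+\Lambda N_K}{u_K+\Lambda}.$$

*Proof.* Let $\Phi'$ and $\mathrm{exc}'$ refer to $(B',N')$. Checking each tuple separately gives
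$$\Lambda\big(\Phi(W)-\Phi'(W)\big)+\sum_Sz_S\,\mathrm{exc}'(S\cap W)=0.$$
If $\Phi(W)\le\Phi'(W)$, use the algorithm for $(B,N)$. Otherwise some $S\cap W$ with $z_S>0$ has negative excess, and is thus nonempty. Output it and recurse. ∎

> **Algorithm 1: Rounding with parameters $r,R,\Lambda$ and budget $(B,N)$**
>
> 1. Compute $z$ by Lemma 1 and set $W=V$.
> 2. While $\Phi(W)>\Phi'(W)$, output a set $S\cap W$, $z_S>0$, of least excess under $(B',N')$, and delete it from $W$.
> 3. While $W\ne\emptyset$, output a set $T(p,S)\cap W$, with $p\in S\cap W$ and $z_S>0$, of least excess under $(B,N)$, and delete it from $W$.

We omit the subscript $K$ when it is clear.

**Theorem 1.** *For every fixed $\varepsilon>0$, MMCC with motif sizes in $\{2,3\}$ and arbitrary relevance factors has a deterministic polynomial-time $(7/4+\varepsilon)$-approximation.*

*Proof.* Take $r=1/4$, $R=1/2$, $\Lambda=3/4$ and
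$$B=\tfrac74x+\tfrac43\Big(y-\big(1-\tfrac74x\big)u\Big),\qquad N=\frac{(5+28u)\,y}{12}. \tag{2}$$
Appendix 5.2 shows that this budget is balanced at sizes $2$ and $3$. Substitution gives $B'=\frac74x$ and $N'=\frac74y$. By Lemmas 2 and 3, Algorithm 1 pays at most $\frac74\mathrm{LP}(z)$. Apply Lemma 1 and rescale $\varepsilon$. ∎

## 4 Motifs of Arbitrary Size

Call a pair $pq$ *long* if $x_{pq}\ge1/2$. Write $\rho=1-2x$ and $\eta=1/64$. The next two lemmas are proved in Appendix 5.3.

**Lemma 4.** *The budget $(\frac{16}7x,\frac{16}7y)$ is $(0,\frac12)$-balanced at size $2$. At every size $m\ge3$, so is*
$$B=\begin{cases}2x-\eta\rho,&\frac18\le x<\frac12,\\ 2x,&\text{otherwise,}\end{cases}\qquad 
N=\begin{cases}(2+\eta)y,&K\text{ contains a long pair},\\ \min(2y,1),&\text{otherwise.}\end{cases}$$

**Lemma 5.** *The following budget is $(0,\frac18)$-balanced at every size $m\ge3$:*
$$B=\begin{cases}\frac32x,&x<\frac18,\\ \frac43,&\frac18\le x<\frac14,\\ 1,&x\ge\frac14,\end{cases}\qquad
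N=\begin{cases}3,&y>\frac34,\\ 0,&K\text{ contains a long pair},\\ 2y,&\text{otherwise.}\end{cases}$$

**Theorem 2.** *For fixed $k$ and $\varepsilon>0$, MMCC has a deterministic polynomial-time $(16/7+\varepsilon)$-approximation. If all motif sizes lie in $\{3,\dots,k\}$, the ratio improves to $2-\frac1{500k}$.*

*Proof.* The first claim follows from Lemmas 1, 2 and 4.

For the second, average the budgets of Lemmas 4 and 5 with weights $\frac{119}{120}$ and $\frac1{120}$. The average has $N\le2y$, because $\frac{119}{120}(2+\eta)<2$ and $\frac{119+3}{120}<\frac32$. It has $B\le2x$ for $x\ge\frac12$, and $B=2x-\frac{x}{240}$ for $x<\frac18$. For $\frac18\le x<\frac12$, use that $\rho>\frac12$ when $x<\frac14$ to get
$$1-B\ge\big(\tfrac{119}{120}\cdot\tfrac{65}{64}-\tfrac1{180}\big)\rho\ge\big(1+\tfrac1{640}\big)\rho .$$
Hence the budget $B=2x-x\rho^+/320$, $N=2y$ is achievable, where $\rho^+=\max(\rho,0)$.

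Apply Lemma 3 with $\Lambda=400k$, so that $u+\Lambda\le401k$. Then
$$B'=B+\frac{(1-B)(u-y)-By}{u+\Lambda},\qquad N'=2y-\frac{(2u-1)y}{u+\Lambda}\le\Big(2-\frac1{401k}\Big)y .$$
If $x\ge\frac12$, the numerator in $B'$ equals $-(2x-1)u-y\le-x$. If $x<\frac12$, then
$$\frac{(1-B)(u-y)}{u+\Lambda}\le\frac{\frac54\rho\cdot kx}{400k}=\frac{x\rho}{320},\qquad By\ge\tfrac{639}{640}x .$$
In both cases $B'\le(2-\frac1{402k})x$. So the rounding costs at most $(2-\frac1{402k})\mathrm{LP}(z)$. Lemma 1, with $\varepsilon$ small in terms of $k$, finishes the proof. ∎

**Theorem 3.** *Let $k\ge3$ be the only motif size. The integrality gap of the relaxation lies between $2-\frac2{k+1}$ and $2-\frac1{402k}$. It is Unique-Games-hard to approximate the problem within $2-(2+o_k(1))\frac{\log\log k}{\log k}$.*

The upper bound was just proved, and the lower bounds are proved in Appendix 5.1. For edges and triangles, the gap therefore lies in $[3/2,\,7/4]$.

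Two questions remain open. We do not get below $2$ when edges are mixed with motifs of size at least four. We also do not know whether a stronger relaxation can match the hardness bound.

## 5 Appendix

### 5.1 Proof of the Lower Bounds

Let $G$ be a simple graph of maximum degree at most $k$. For each vertex $v$ of $G$, let $K_v$ consist of the edges at $v$, padded with private elements to size $k$. The ground set is the union of these sets. Give each $K_v$ weight $1$ and every other $k$-set weight $0$, with $\lambda_k=1$.

An independent set $I$ gives disjoint sets $K_v$, $v\in I$. Adding singletons yields a partition of cost $|V(G)|-|I|$.

Conversely, two sets $K_v$ share at most one element, so each $(k+1)$-set contains at most one of them. In a cluster with more than $k$ elements, at most a $\frac1{k+1}$ fraction of the tuples therefore has weight $1$. Dissolving such a cluster does not raise the cost. Afterwards, the vertices $v$ with $K_v$ split form a vertex cover whose size is at most the cost.

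The reduction thus preserves approximation ratios. Vertex cover in graphs of degree at most $k$ is Unique-Games-hard, under randomized reductions, to approximate within $2-(2+o_k(1))\frac{\log\log k}{\log k}$ [13]. This proves the hardness claim.

If $G$ is complete on $k+1$ vertices, then $\mathrm{OPT}=k$, while $z_{K_v}=\frac12$ is feasible and has value $\frac{k+1}2$. ∎

### 5.2 Proof of the Edge-Triangle Approximation Guarantee

We first set up notation for condition (b), which Appendix 5.3 also uses. Fix $U$ with $|U|=m+1$, and put $Y=y_U$, $X=1-Y$ and $K_p=U\setminus\{p\}$. **A single vertex subscript $p$ refers to the pivot $p$ and the tuple $K_p$.** For example, $y_p=y_{K_p}$ and $\rho_p=2y_p-1$, whereas $y_{pq}$ refers to the pair $pq$.

Let $e_p=y_p-Y=X-x_p$. This is the total weight of the sets $S$ with $S\cap U=K_p$. Considering the sets through one vertex gives two facts.

* **(F1)** $e_p\le x_{pq}$ for all $q\ne p$, and any $m$ of the numbers $e_p$ sum to at most $X$.
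* **(F2)** Consequently $\rho_p+\rho_q\le2Y$ for $p\ne q$. Also $\rho_p<2Y$ if $p$ lies in a pair of $U$ that is not long.

Now let $R=\frac12$. Call a pair *short* if $x<r$, and *medium* if it is neither short nor long. Call a vertex *universal* if it lies in no long pair of $U$. A vertex that is not universal has $\kappa=0$. A universal vertex has $h>\frac12$ and $\kappa=y_{U\setminus Z}\ge Y$, where $Z$ is its set of short neighbors. A vertex with a short neighbor has $h=1$.

**(F3)** Let $a$ be universal, let $p\ne a$, and put $g=y_p+y_{pa}-1$. For $S\ni a$, each of the events $K_p\subseteq S$ and $p\in S$ makes $T(a,S)$ meet $K_a$. Their intersection has probability $Y$. Hence $g\le Y$ and $h_a\ge1+g-Y$. It follows that
$$Y(2h_a-1)\ge g+(Y-g)(1-2Y)\ge g\quad\text{if }Y\le\tfrac12,$$
$$\mu_a\le-Y-\beta h_a\le-g-\beta\quad\text{if }B_a\ge1+\beta\text{ with }0\le\beta\le1.$$
Also $g=y_{pa}\rho_p+x_p(2y_{pa}-1)\ge y_{pa}\rho_p$.

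**(F4)** Condition (b) holds if $m=2$, all three pairs are medium, and they satisfy $B\ge2x$ and $N\ge1$. Indeed, $\mu_p\le\rho_p-Y$ and $\nu_p\le Y-h_p\le0$. By (F2), any two of the $\mu_p$ have nonpositive sum, and so do all three. The only remaining case has exactly one $\mu_p>0$ and some $q\ne p$ with $\ell_q=\nu_q$. Then $h_q\ge y_p$, so $\mu_p+\nu_q\le y_p-1\le0$.

**Bounds on the budget.** For the rest of this subsection, $r=\frac14$ and the budget is (2). A pair has $u=1+x$, so its budget is
$$B=\theta(x):=\tfrac{17}{12}x+\tfrac73x^2,\qquad\text{and}\qquad\theta(x)\ge\tfrac52x-\tfrac18\ge2x\ \text{ for }x\ge\tfrac14 .$$
A triple has $3\le3y+2(u-y)$, so $1+\frac x2\le u\le1+2x$. Since $B$ is affine in $u$, both sizes satisfy
$$B\ge\varphi(x):=\min\big(\tfrac1{12}x+\tfrac{14}3x^2,\ \tfrac{11}4x\big)\ge\tfrac{14}5x-\tfrac25,\qquad N\ge\psi(y):=\frac{y(47-14y)}{12}\ge\tfrac{11}4y .$$
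Both $\varphi$ and $\psi$ are increasing on $[0,1]$. We use the following consequences.

* $\mu\le\frac75h\rho^+-\kappa$, and $B\ge x$ for $x\ge\frac14$.
* $\psi(\frac14)=\frac{29}{32}$ and $\psi(\frac12)=\frac53$. Also $\psi(y)\ge\frac{10}3y$ for $y\le\frac12$.
* A tuple containing a long pair has $B\ge\varphi(\frac12)=\frac{29}{24}$. It has $u\ge\frac32$, so $N\ge\frac{47}{12}y$.
* A vertex of $U$ without short neighbors has $\nu\le0$.

**Condition (a).** Here $h=1$. If $p$ has a long neighbor in $K$, then $\kappa=0$ and $B\ge1$. If all its neighbors in $K$ are short, then $\kappa=1$ and $y>\frac12$, so $N\ge1$. Otherwise $x\ge\frac14$ and $\kappa\ge y$, so $\mu\le x-B\le0$. In this last case either $\kappa=y$, or $\kappa>\frac12$ and $y\ge\kappa-\frac14$. Thus $\kappa\le2y\le N$.

#### Condition (b) for pairs

Let $U=\{p,a,b\}$. If at least two pairs are long, every $\ell$ is nonpositive.

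**Case 1: $pb$ is the only long pair.** Put $s=y_{ab}$, $t=y_{ap}$ and $g=s+t-1\in[0,\frac12]$. We have $B_a\ge\theta(\frac12)=\frac{31}{24}$.

Suppose that $ab$ and $ap$ are medium. Then
$$\ell_p+\ell_b\le t\big(\tfrac52s-\tfrac{11}8\big)+s\big(\tfrac52t-\tfrac{11}8\big)\le\tfrac54(1+g)^2-\tfrac{11}8(1+g)\le\tfrac32g .$$
By (F3), $\mu_a\le-g-\frac7{24}\le-\frac32g$ and $\nu_a\le Y(1-3h_a)\le-\frac32g$.

Otherwise we may assume that $ap$ is short. By (1), $s<\frac34$, $x_{ap}\ge s-\frac12$ and $Y\ge s-\frac14$. We have
$$\ell_p\le\tfrac52s-\tfrac{11}8,\qquad \ell_b\le s-s\theta(x_{ap}),\qquad \ell_a\le\max\Big(-s-\tfrac7{24},\ s-\tfrac{47}{12}\big(s-\tfrac14\big)\Big).$$
The sum is at most $\max(\frac52s-\frac53,\ \frac7{12}s-\frac{19}{48})-s\theta(x_{ap})$. For $s\le\frac23$, this maximum is nonpositive. For $\frac23\le s\le\frac34$, it is at most $\frac56(s-\frac12)\le s\theta(x_{ap})$.

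**Case 2: no pair is long.** Every $N$ is at least $\frac{11}8$, so every $\nu$ is nonpositive. If no pair is short, use (F4). If all three are short, then every $\mu=-B\le0$.

Suppose that only $pb$ is medium, and put $j=x_{pb}\le x_{ap}+x_{ab}$. Then $\ell_p=j-\theta(x_{ab})$ and $\ell_b=j-\theta(x_{ap})$, because $\nu_p,\nu_b<-1$. Their sum is at most $\frac7{12}j<\frac38$, while $\ell_a\le\max(-2j,-\frac38)=-\frac38$.

Suppose that only $ab$ is short, and put $i=x_{pa}$ and $j=x_{pb}$. Then $\mu_a\le i-2j\le0$ and $\mu_b\le j-2i\le0$. Also $\ell_p\le h_p-Y\le\min(i+j,\,2x_{ab})$. If $\ell_a=\mu_a$ and $\ell_b=\mu_b$, the bound $i+j$ suffices. Otherwise one of $\ell_a,\ell_b$ is at most $\frac34-\frac{11}8=-\frac58$, and the bound $2x_{ab}<\frac12$ suffices.

#### Condition (b) for triples

Let $U=\{p,a,b,c\}$. The *degree* of a vertex is its number of short neighbors. By (1), a vertex of degree $j$ has $\kappa\le Y+j/4$, and degree $3$ forces $Y>\frac14$. The first three cases dispose of short pairs when $Y$ is small. In each case we assume that the earlier ones do not apply.

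**Case 1: $Y\le\frac14$ and some universal vertex $c$ has degree $2$.** Let $a,b$ be its short neighbors, and put $t=\kappa_c=y_{cp}>\frac12$. Then $\frac14<y_a<Y+\frac14$. Since $\varphi$ has slope at least $1$ on $[\frac12,1]$,
$$\mu_a\le1-\varphi\big(\tfrac34-Y\big)\le Y-\tfrac{11}{24},\qquad \nu_a\le Y+\tfrac12-\tfrac{29}{32}.$$
Hence $\ell_a\le Y-\frac{13}{32}$, and the same holds for $b$.

If $p$ has a short neighbor, that neighbor is also universal of degree $2$, so the same bound applies to $p$. Thus $\nu_p\le0$ in any event. By (F1), $\rho_p\le1-2t+2Y$, and the right side is nonnegative. Moreover $\ell_c\le\max(-t,\,t-\psi(Y))\le t-\frac{29}8Y$. Therefore
$$\sum_q\ell_q\le2Y-\tfrac{13}{16}+\tfrac75(1-2t+2Y)+t-\tfrac{29}8Y\le\tfrac{47}{40}Y-\tfrac5{16}<0 .$$

**Case 2: $Y\le\frac16$ and some vertex has degree $1$.** A vertex $v$ of positive degree has $e_v<\frac14$. Hence $\mu_v\le1-\varphi(\frac7{12})\le-\frac12$ and $N_v\ge\frac{10}3y_v$.

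If $q$ is the only short neighbor of $v$, then $\kappa_v\le y_q$, so $\ell_v\le e_q-e_v-\frac75Y$. If $v$ has degree $2$, it is not universal, so $\ell_v\le-2e_v$. By parity, at least two vertices have degree $1$. The vertices of positive degree thus contribute at most $-\frac{14}5Y$.

At most two vertices remain. Each has $\ell\le\frac75h\rho^+$, and has $h=0$ if all its pairs are long. By (F2), they contribute at most $\frac{14}5Y$.

**Case 3: $Y\le\frac7{20}$ and some vertex $c$ has degree $3$.** No pair is long, $Y>\frac14$, and every $\rho_q$ is at most $2Y-\frac12$. So every $\mu_q$ is at most $\frac95Y-\frac7{10}\le-\frac7{100}$. For $q\ne c$ we have $y_q>\frac12$, so $\nu_q\le-\frac23$. Finally $\nu_c\le\frac3{32}$. The total is at most $\frac3{32}-\frac{21}{100}<0$.

From now on,

$(*)$ the presence of a universal vertex of degree $1$, $2$ or $3$ implies $Y>\frac16$, $Y>\frac14$ or $Y>\frac7{20}$, respectively.

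**Case 4: some pair is long.** Now $Y\le\frac12$. If $a$ is universal, then $K_a$ contains a long pair and $a$ has degree $j\le2$. For $j\ge1$, we have $\nu_a\le\frac j4-\frac{35}{12}Y$. By $(*)$, this is nonpositive, and for $j=1$ it is at most $-\frac75Y$.

So every $\nu$ is nonpositive, and we may assume that some $\mu_p>0$. Then $y_p>\frac12$ and $h_p>0$. Hence all long pairs contain $p$, and there are one or two universal vertices.

For a universal $a$, put $g_a=y_p+y_{pa}-1\in[0,Y]$. By (F3), $\mu_a\le-g_a-\frac5{24}\le-\frac75g_a$. If $a$ has degree $0$, then also $\nu_a\le Y(1-3h_a)\le-\frac32g_a$. Thus $\ell_a\le-\frac75g_a$, unless $a$ has degree $2$ and $\ell_a=\nu_a$. In that event we call $a$ *exceptional*.

*Subcase 4.1: $a$ is the only universal vertex.* The pairs $pb$ and $pc$ are long, so $\ell_b,\ell_c\le0$.

If $pa$ is medium, then $\ell_p\le\frac75y_{pa}\rho_p\le\frac75g_a$. This suffices unless $a$ is exceptional. If it is, then $h_b=h_c=1$ and $Y>\frac14$, so $\ell_b,\ell_c\le-\frac5{24}$. The total is at most $\frac75Y+\frac12-\frac{35}{12}Y-\frac5{12}<0$.

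If $pa$ is short, then $ab$ and $ac$ are medium. So $\kappa_a=y_p$, $x_p\ge\frac14$ and $\ell_p\le\min(y_p,\frac75\rho_p)$. This is offset by $\ell_a$, since $\mu_a\le-y_p$ and $\nu_a\le y_p-\frac{47}{12}(y_p-\frac14)\le-\frac75\rho_p$.

*Subcase 4.2: $a$ and $c$ are universal.* The only long pair is $pb$. We have $\ell_p+\ell_b\le\frac75(\rho_p+\rho_b^+)\le\frac{14}5Y$. Since $y_{pa},y_{pc}\ge\max(\frac12,y_b)$, both $g_a$ and $g_c$ are at least $\frac12(\rho_p+\rho_b^+)$. So we may assume that $a$ is exceptional. Then $Y>\frac14$, and the short neighbors of $a$ are $c$ and exactly one of $p,b$.

If $\ell_c=\nu_c$, use $\kappa_a\le y_c+\frac14\le2y_c$ and, likewise, $\kappa_c\le2y_a$. These give $\nu_a+\nu_c\le-\frac{23}6Y\le-\frac{14}5Y$.

Otherwise $\ell_c=\mu_c\le-Y-\frac5{24}$. Of the pairs $ap$ and $ab$, one is short and the other has $y$-value $\kappa_a>\frac12$. By (F1), $\rho_p+\rho_b^+\le(2Y-\frac12)+(1-2\kappa_a+2Y)$, as both summands are nonnegative. The total is at most
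$$\tfrac75\big(\tfrac12-2\kappa_a+4Y\big)+\kappa_a-\tfrac{47}{12}Y-Y-\tfrac5{24}=\tfrac{59}{120}-\tfrac95\kappa_a+\tfrac{41}{60}Y<0 .$$

**Case 5: no pair is long.** We claim that every $\nu_q$ is at most $-\frac35Y$.

* In degree $0$, $\nu_q\le Y-\max(\frac12,Y)\psi(Y)\le-\frac23Y$.
* In positive degree with $Y\ge\frac7{20}$, use $\psi(Y)\ge1+\frac35Y$.
* In degree $j\in\{1,2\}$ with $Y<\frac7{20}$, condition $(*)$ gives $\psi(Y)\ge\frac85Y+\frac j4$.

Let $J=\{q:\ell_q=\mu_q\}$, and recall that $\mu_q\le\frac75\rho_q^+-Y$. By (F1) and (F2), one or two of the $\rho_q^+$ sum to at most $2Y$, and three sum to at most $\max(2Y,4Y-1)$.

If $|J|=0$, $1$ or $2$, then $J$ contributes at most $0$, $\frac95Y$ or $\frac45Y$, and the claim suffices. If $|J|\ge3$ and $Y\le\frac12$, any three of the $\mu_q$ have nonpositive sum, which suffices. If $|J|=3$ and $Y>\frac12$, the remaining vertex has $\nu\le h(1-N)\le Y(1-\frac{11}4Y)$. The total is then at most $-\frac{11}4Y^2+\frac{18}5Y-\frac75<0$.

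It remains to treat $J=U$ with $X<\frac12$. For any $\beta_q\le\min(B_q,1)$, we have $\mu_q\le1-\kappa_q-\beta_q$. So it is enough to choose such numbers with
$$\sum_q\beta_q\ge C:=\sum_q(1-\kappa_q).$$
If $ab$ is medium, then $\frac34\ge y_{ab}\ge Y+e_p+e_c$. Hence
$$X\ge\tfrac14\quad\text{and}\quad x_p+x_c\ge X+\tfrac14, \tag{3}$$
and similarly for every medium pair.

If two medium pairs are disjoint, take $\beta_q=\frac{14}5x_q-\frac25$. By (3), $\sum\beta_q\ge\frac{28}5X-\frac15\ge4X\ge C$.

Otherwise the medium pairs, if there are any, form a triangle or a star. For the next four patterns, take $\beta_q=x_q$ when $K_q$ contains a medium pair, and $\beta_q=0$ otherwise.

* No medium pair: $C=0$.
* The pair $pa$ alone: $C=2x_{pa}\le x_b+x_c$.
* The pairs $pa,pb$: $C=x_c+x_{pa}+x_{pb}\le x_c+x_b+x_a$.
* The triangle $abc$: $C=3x_p\le x_p+2X\le x_p+x_a+x_b+x_c$, by (F1).

Finally, let the medium pairs be $pa,pb,pc$, and put $\Sigma=x_a+x_b+x_c$. Then $C\le X+\Sigma$. By (3), $\Sigma\ge\frac32X+\frac38\ge X+\frac12$. Inclusion-exclusion gives
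$$u_a=y_a+x_{pb}+x_{pc}+x_{bc}\le1+x_a+x_{bc}.$$
As $\frac14\le x_a<\frac12$, formula (2) yields $B_a\ge\theta(x_a)-\frac34x_{bc}$. So we may take $\beta_a=2x_a-\frac34x_p$, and similarly for $b$ and $c$. With $\beta_p=\frac{14}5x_p-\frac25$, we get $\sum\beta_q\ge2\Sigma-\frac25\ge C$. ∎

### 5.3 Proof of the Approximation Guarantees for Larger Motifs

Here $r=0$. In condition (a), either $p$ is within distance less than $R$ of all of $K$, or it is not. In the first case $\kappa=y$, $B\ge x$ and $N\ge y$. In the second case $\kappa=0$ and $B\ge1$. So (a) holds in both lemmas, and we turn to (b).

**Proof of Lemma 4 for $m=2$.** With no long pair, use (F4). With two or more, every $\ell$ is nonpositive. Let $pb$ be the only long pair of $U=\{p,a,b\}$, and put $s=y_{ab}$, $t=y_{ap}$ and $g=s+t-1\in[0,\frac12]$. Then
$$\ell_p+\ell_b=\frac{32st-9(s+t)}7\le\frac{(1+g)(8g-1)}7\le\frac{11g-1}7 .$$
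By (F3), $\mu_a\le-g-\frac17$ and $\nu_a\le-\frac87Y(2h_a-1)-\frac Y7\le-\frac97g$. Either bound makes the total nonpositive.

**Proof of Lemma 4 for $m\ge3$.** Every $\nu_q$ is nonpositive, because a universal vertex has $\kappa=Y$, $h\ge\max(\frac12,Y)$ and $N\ge\min(2Y,1)$. Also $\mu_q\le-\kappa_q$ whenever $y_q\le\frac12$.

Let $p$ maximize $y_p$, and write $x=x_p$ and $\rho=\rho_p$. We may assume that $\rho>0$, so all long pairs contain $p$. Let $A$ be the set of $a\ne p$ such that $pa$ is not long. These vertices are universal. If $A$ is empty, then $h_p=0$ and every other $y_q$ is at most $\frac12$, so we are done. Otherwise $\rho<2Y$ by (F2). Note that $h_q\ge y_p$ for all $q\ne p$.

For $a\in A$, put $t_a=y_{pa}$ and $g_a=t_a-x$. By (F3), $Y\ge g_a\ge t_a\rho\ge\rho/2$.

**Case 1: no pair is long.** Put $D(\xi)=\min\big((1+\eta)(1-2\xi),\ 1-\frac{15}8\xi\big)$. This function is decreasing, and $1-B_q\le D(x_q)\le y_q$ whenever $x_q<\frac12$. We may therefore assume that $D(x)>Y$, which gives $\frac{15}8x<X$.

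Let $q\ne p$ have the second largest $y_q$, and put $\Delta=\mu_p^++\mu_q^+\le2(D(x)-Y)$. If $\mu_q\le0$, then $\Delta\le D(x)-Y\le\min(\rho,\,X-\frac{15}8x)$. If $\mu_q>0$, then (F2) gives
$$\Delta\le(D(x)-\rho)+(D(x_q)-\rho_q)\le\min(2\eta\rho,\,X/4).$$
There are at least two further vertices $v$, so it suffices to show that each has $\ell_v\le-\Delta/2$.

By (F1), $e_q+e_v\le x$, so $x_v\ge X-x/2$. Hence
$$\mu_v\le\max\big(-Y,\ X-\tfrac{15}8x_v\big)\le\max\Big(-Y,\ -\tfrac38X-\tfrac12\big(X-\tfrac{15}8x\big)\Big)\le-\Delta/2 .$$
If $Y\ge\frac12$, then $\nu_v\le Y-y_p\le Y-D(x)\le-\Delta/2$. If $Y<\frac12$, then (F3) gives $\nu_v\le-Y(2h_v-1)\le-\rho/2\le-\Delta/2$.

In the remaining cases some pair $pb$ is long, so $Y\le\frac12$. For $a\in A$, (F3) gives
$$\mu_a\le-Y\le-g_a,\qquad \nu_a\le-\big(1+\tfrac\eta2\big)Y(2h_a-1)-\tfrac\eta2Y\le-(1+\eta)g_a. \tag{4}$$
Every $q\notin\{p,b\}$ has $y_q\le\frac12$.

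**Case 2: $y_b>\frac12$.** Then $pb$ is the only long pair, and $A=U\setminus\{p,b\}$. Write $g_a=\frac12(\rho+\rho_b)+\tau_a$, where $\tau_a=t_a-y_b\ge0$. If $|A|\ge3$, the bound $\ell_p+\ell_b\le(1+\eta)(\rho+\rho_b)$ suffices. If $A=\{a,c\}$, then $h_p=y_b+\tau_a+\tau_c$, and $y_b\le\frac34$ by (F2). Since $\rho_b\le\rho$,
$$\ell_p+\ell_b\le(1+\eta)\big(\tfrac34\rho+\rho_b\big)+\tau_a+\tau_c\le g_a+g_c ,$$
and (4) finishes this case.

**Case 3: $y_b\le\frac12$.** Only $\ell_p$ can be positive, and $h_p\le\sum_{a\in A}t_a$. If $x<\frac18$, then $\ell_p\le\sum_At_a\rho$, and (4) suffices.

Let $x\ge\frac18$, so that $\ell_p\le(1+\eta)\sum_At_a\rho$. By (4), we are done unless $Y<(1+\eta)t_a\rho$ for some $a\in A$. For that $a$, the inequality $t_a\rho+x(2t_a-1)\le Y$ gives $x(2t_a-1)<\eta$. Hence $t_a<\frac9{16}$ and $Y<\frac47\rho$.

Call $q\ne p$ *ordinary* if $e_q\le x/2$. By (F1), at most one $q\ne p$ is not ordinary. An ordinary $q$ satisfies
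$$1-2y_q>1-\tfrac87\rho-x=\frac{9x-1}7\ge\frac1{56}.$$
Since $h_q\ge y_p\ge\rho$, this gives $\mu_q\le-\kappa_q-\eta\rho$. Together with (4), every ordinary $a\in A$ has $\ell_a\le-(1+\eta)t_a\rho$.

If some $a\in A$ is not ordinary, it misses this bound by at most $\eta\rho$. But then $b$ is ordinary, so $\mu_b\le-\eta\rho$. Also $\nu_b\le-2Yh_b\le-\rho/2$. Thus $\ell_b$ covers the difference. ∎

**Proof of Lemma 5.** Call a pair *close* if $x<\frac18$. If $\kappa_q>0$, then $q$ is close to all other vertices. In that case $U$ has no long pair, $h_q>\frac12$ and $N_q\ge2Y$. So every $\nu_q$ is nonpositive.

Suppose that $\mu_p>0$. Then $x_p<\frac18$ and $p$ has a close neighbor, so $X<\frac14$ and every $N_q$ equals $3$. A vertex close to all others then has $\nu\le-2Y\le-1$.

If all pairs are close, then $\ell_q\le X-\frac32x_q$ for every $q$. By (F1), $\sum e_q\le\frac{m+1}mX$. Hence $\sum x_q\ge\frac23(m+1)X$, as required.

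Otherwise some pair $pb$ is not close. Only $\ell_p$ and $\ell_b$ can be positive, and each is at most $1$. Every close neighbor $a$ of $p$ is close to all other vertices and has $B_a=\frac43$. So $\mu_a\le-\frac43Y\le-1$, and $\ell_a\le-1$. There is at least one such $a$. If $\ell_b>0$, then $x_b<\frac18$, and there are $m-1\ge2$ of them. ∎

### 5.4 Proof of Lemma 1

We use the following result of Arora, Karger and Karpinski [14]. Fix $k$, $C_0$ and $\xi>0$. Suppose that a polynomial in $L$ variables has degree at most $k$, and that its degree-$j$ coefficients are at most $C_0L^{k-j}$ in absolute value. Then one can find, in deterministic polynomial time, a point of $\{0,1\}^L$ whose value is within $\xi L^k$ of the maximum over $\{0,1\}^L$.

Define
$$\omega(S)=\sum_{K\subseteq S}\lambda_K(1-w_K)+\sum_{K\not\subseteq S}\lambda_Kw_K\frac{|K\cap S|}{|K|}.$$
Then $\mathrm{LP}(z)=\sum_Sz_S\,\omega(S)$. The dual maximizes $\pi(V)=\sum_v\pi_v$ subject to $\pi(S)\le\omega(S)$ for all $S$.

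Suppose that $\pi$ satisfies the singleton constraints, so that $\sigma_v=\omega(\{v\})-\pi_v\ge0$. Then
$$f(S):=\pi(S)-\omega(S)=\sum_{K\subseteq S}\lambda_K(2w_K-1)-\sigma(S).$$

**Claim.** *In polynomial time one can compute a list that contains, for every $S$, a set $S'$ with $f(S')\ge f(S)-\varepsilon\omega(S)$.*

We list all sets with fewer than $k$ elements, so let $s=|S|\ge k$. Put $F=\sum_j\lambda_js^{j-1}$ and $\omega=\omega(S)$. The tuples in $S$ through a given vertex have total relevance at most $F$. Those through a given pair have total relevance at most $F/s$. Set $C=4k^{k+2}$ and $\gamma=\varepsilon/(2k3^kC^2)$.

**Case 1: $\omega\ge sF/\varepsilon$.** Here $f(S)\le sF\le\varepsilon\omega$, so $S'=\emptyset$ works.

**Case 2: $\omega\le\gamma sF$.** Choose $j$ with $\lambda_js^{j-1}\ge F/k$. For a $(j-1)$-set $P\subseteq S$, put
$$S_P=P\cup\{v\notin P:w_{P\cup\{v\}}>\tfrac12\}.$$
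Each $v\in S\triangle S_P$ gives a tuple $P\cup\{v\}$ that contributes at least $\lambda_j/4$ to $\omega$. Each tuple arises at most $j$ times, and there are at least $s^{j-1}/k^k$ choices of $P$. So some $P$ satisfies
$$d:=|S\triangle S_P|\le C\omega/F\le s .$$

For $|Z|\le d$, approximate $f(S_P\triangle Z)$ by
$$f(S_P)+\sum_{v\in Z}\big(f(S_P\triangle\{v\})-f(S_P)\big).$$
Only tuples inside $S_P\cup Z$ with at least two vertices in $Z$ cause an error, of at most $k\lambda_K$ each. As $|S_P\cup Z|\le3s$, the total error is at most $k3^kd^2F/s$.

Maximize the approximation over $|Z|\le d$ by sorting. The resulting set $S'=S_P\triangle Z$ has
$$f(S')\ge f(S)-2k3^kd^2F/s\ge f(S)-\varepsilon\omega .$$
We list it for every choice of $j$, $P$ and $d$.

**Case 3: $\gamma sF<\omega<sF/\varepsilon$.** Put $\delta=\varepsilon\gamma/4$ and $M=2k/(\varepsilon\delta)$. Call $v$ *light* if $\sum_{K\ni v}\lambda_Kw_K\le MF$. Over $v\in S$, these sums total at most $sF+k\omega\le2ksF/\varepsilon$. So at most $\delta s$ vertices of $S$ are not light.

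For a light $v$, let
$$\Gamma(v)=\Big\{v'\ne v:\sum_{K\ni v,v'}\lambda_Kw_K\ge\delta F/s\Big\}.$$
Then $|\Gamma(v)|\le kMs/\delta$. Start from $H=\emptyset$. While some $\Gamma(v)$ contains at least $\delta s$ vertices of $S\setminus H$, add it to $H$. This stops after at most $1/\delta$ steps. We can therefore enumerate all possibilities for $s$ and $H$ without knowing $S$.

Consider the total weight $\lambda_Kw_K$ of the tuples in $S$ that meet $S\setminus H$. Those containing a vertex that is not light contribute at most $\delta sF$. Each of the others contains a pair $vv'$ with $v\in S$ light and $v'\in S\setminus H$. For a fixed $v$, fewer than $\delta s$ choices of $v'$ lie in $\Gamma(v)$, and each contributes at most $F/s$. Every other choice contributes at most $\delta F/s$. Since $\sigma\ge0$, we conclude that
$$f(S\cap H)\ge f(S)-3\delta sF .$$

Delete from $H$ all $v$ with $\sigma_v>F$. This does not decrease $f(S\cap H)$. Regard $f$ on subsets of $H$ as a polynomial in $L=\lceil kM/\delta^2\rceil s$ variables, adding dummy variables if needed. The polynomial $L^{k-1}f/F$ meets the hypothesis of [14] with the constant $C_0=(L/s)^k$. So we can maximize $f$ over subsets of $H$ to within $\delta sF$. The total loss is at most $4\delta sF\le\varepsilon\omega$, which proves the claim.

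**Solving the LP.** For a target $t$, run the ellipsoid method [15] on the dual constraints together with $\pi(V)\ge t$. At each query, test this last constraint, then the singleton constraints, and then the sets on the list. Return a violated constraint if there is one, and otherwise *accept* $t$ and stop.

If $t$ is accepted, the claim gives $\pi(S)\le(1+\varepsilon)\omega(S)$ for all $S$. Summing over an optimal partition shows that $t\le(1+\varepsilon)\mathrm{OPT}$.

If $t$ is not accepted, the polynomially many returned constraints are infeasible. By duality, the primal LP restricted to the returned sets and the singletons has value less than $t$.

The target $0$ is accepted, and no target above $\sum_v\omega(\{v\})$ is. Bisection finds an accepted target and a rejected target that differ by at most $\varepsilon/Q$. Solving the restricted primal LP of the rejected target gives the required $z$. ∎
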